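# On the efficiency of social learning beyond binary choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents choose in turn from a common menu, using a private signal and a running record of earlier choices that includes the latest one. Suppose there are two states, and private beliefs are unbounded and continuously distributed. If the menu is finite, or is any compact set and beliefs have power tails, the welfare loss of the first $n$ agents is of order $\int_0^1\min\{n,1/S(\pi)\}\,d\pi$, however much of the past is remembered. Here $S(\pi)$ measures the probability that one signal changes the choice made at belief $\pi$. To keep the expected number of wrong guesses bounded, order $\ln\ln n$ well-placed actions are necessary and sufficient for power tails of exponent above one, and order $\sqrt{\ln n}$ for normal signals. With finitely many states and actions, we characterize efficiency at all priors and choice sets by an integral test, the same whether agents see the full history or the previous action. For almost every payoff matrix, we determine the worst-case loss under the full history up to logarithmic factors.

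---

A choice passes on only part of what its author knows. How much it passes on depends on the options available: a yes or a no says less than a rating, and a rating says less than a freely chosen quantity. The menu should therefore affect how many costly decisions a society makes while it learns.

In the model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), agents act once, in a fixed order. Smith and Sørensen (2000) showed that they eventually act correctly when private beliefs are unbounded. Rosenberg and Vieille (2017, 2019) asked whether the expected number of mistakes is finite, and called learning *efficient* when it is. With two states and two actions, their answer is that $\int_0 dp/F(p)$ must converge, where $F$ is the distribution of private beliefs, together with the mirror condition at $1$. The answer is the same whether agents observe all earlier actions or only the last one. The test fails for uniform beliefs and for normal signals, and they suggest that coarse actions are one of the causes.

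For other decision problems, the main results concern whether learning eventually occurs. Lee (1993) and Ali (2018) show that sufficiently responsive actions prevent herding, and Arieli and Mueller-Frank (2017) study when actions reveal beliefs. These results do not say what happens between a binary menu and a fully revealing one, a quantitative question also raised by Welch (2023). With several states, Kartik, Lee, Liu and Rappoport (2024) characterize eventual learning and leave its speed open.

Our main result concerns two states, with unbounded and continuously distributed private beliefs. Let $S(\pi)$ be, roughly, the probability that a private signal changes the action of an agent whose belief is $\pi$. If the menu is finite, or if beliefs have power tails, the total welfare loss of the first $n$ agents is within constant factors of
$$\int_0^1\min\Big\{n,\frac1{S(\pi)}\Big\}\,d\pi .$$
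The constants depend neither on $n$ nor on how much of the history is retained, provided the last action is. For other symmetric distributions, such as the normal, the two bounds hold after an arbitrarily small shift in the definition of $S$. For a binary menu and $n=\infty$, the formula gives the test of Rosenberg and Vieille, summed over the two states.

The formula tells us how rich a menu has to be. No fixed finite menu changes the order of the loss, but a small menu adapted to the population size does. Suppose both tails of $F$ are of order $p^2$. The expected number of wrong guesses is then of order $n^{1/2}$ with two actions, $n^{1/6}$ with four well-placed actions, and $n^{1/18}$ with six. The number of actions needed to keep it bounded grows like $\ln\ln n$. For uniform beliefs this number grows like the iterated logarithm of $n$, and for normal signals like $\sqrt{\ln n}$. We find the leading constant in each case.

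We then allow finitely many states and actions, with arbitrary signals. We give a necessary and sufficient condition for efficiency at every prior and every choice set. It is again the same under the full history and under the previous action. For a fixed menu, generic payoffs and the full history, a switching probability determines the loss at the worst prior, up to powers of $\ln n$. At a *fixed* prior, however, the irrelevance of memory can fail with three states: in our example the loss is bounded under the full history and linear under the previous action.

Earlier rates for binary choice, under particular signal distributions, are due to Lobel, Acemoglu, Dahleh and Ozdaglar (2009), to Rosenberg and Vieille, and to Hann-Caruthers, Martynov and Tamuz (2018), who also describe the growth of the public belief. Vives (1993) treats continuous actions observed with noise. Arieli, Babichenko, Müller, Pourbabaee and Tamuz (2025) restore efficiency in the binary model through misspecified beliefs. Brandl, Huang and Jain (2026) show that, for power tails, disclosure policies cannot restore it. Arieli and Mueller-Frank (2021) and Chen (2026) study long-run outcomes with several states.

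Our upper bounds build on the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu, Dahleh, Lobel and Ozdaglar (2011). We apply it to each of the threshold problems into which a two-state decision problem classically decomposes (Schervish, 1989). The two-state lower bound uses the same functionals at beliefs that are *not* thresholds.

Section 1 sets up the model. Section 2 treats two states, and Section 3 several states. The longer proofs are in the appendices.

## 1 The Model

### 1.1 Framework

A state $\theta$ is drawn from a finite set $\Theta$ according to a prior $\pi_1$. Action $a$ pays $u(a,\theta)\in[0,1]$. We identify actions with their payoff vectors, and assume that the *menu* $A\subset[0,1]^\Theta$ is compact.

Agent $k=1,2,\dots$ observes a private signal $s_k$ and a *record* $y_k$, and picks an action $a_k$ that maximizes her expected payoff. Ties are broken arbitrarily. Given $\theta$, signals are i.i.d. with density $f_\theta$ with respect to some reference measure. We write $\pi_k$ for her *interim belief*, given $y_k$, and $p_k$ for her *posterior belief*, given $(y_k,s_k)$.

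The record $y_1$ is empty. The record $y_{k+1}$ is a function of $(y_k,a_k)$ and of independent noise, and $a_k$ can be recovered from it. Any commonly known rule of this kind is called a *memory*. The two polar memories are the *full history* and the *previous action*. Other examples are the last ten actions, or the last action together with a tally of all the others.

The welfare loss of the first $n$ agents is
$$L_n:=\sum_{k=1}^n\mathbf E\Big[\max_{a\in A}u(a,\theta)-u(a_k,\theta)\Big].$$
Learning is *efficient* if $L_\infty<\infty$. This is an ex ante criterion, and we make no state-by-state claims.

We write $x\asymp y$ when $x/y$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 1.2 Two states: thresholds and switching

Until Section 3, $\Theta=\{L,H\}$, beliefs are probabilities of $H$, and $\pi_1\in(0,1)$. We maintain two assumptions:

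- No action is best in both states.
- The log-likelihood ratio $X:=\ln(f_H(s)/f_L(s))$ is finite, atomless, and unbounded in both directions.

The tails of $X$ are
$$U(y):=\mathbf P_H(X\ge y),\qquad D(y):=\mathbf P_L(X\le -y).$$
Let $F$ be the cdf of the private belief $e^X/(1+e^X)$ when the states are equally likely. For $y\ge0$, $D(y)$ is within a factor $2$ of $F(1/(1+e^y))$, and similarly for $U$. Beliefs have *power tails* if $D(y)\asymp e^{-\beta y}$ and $U(y)\asymp e^{-\beta' y}$ on $[0,\infty)$, for some $\beta,\beta'>0$. Uniform beliefs have $\beta=\beta'=1$.

We often describe a belief $\pi$ by its log-odds $r=\ln\frac{\pi}{1-\pi}$, and write $r_k$ for those of $\pi_k$. Let $V(p)$ be the maximal expected payoff at belief $p$. A real number $t$ is a *threshold* if $V$ is not affine in any neighborhood of the belief with log-odds $t$. The set $T$ of thresholds is closed and nonempty. It is finite for a finite menu, and equals $\mathbf R$ for an unrestricted forecast under quadratic loss.

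The components of $\mathbf R\setminus T$ are *cells*. On a cell, a single action is optimal. The log-odds at which a given action is optimal form an interval with no threshold in its interior. Since $X$ is atomless, an action therefore reveals almost surely on which side of any given threshold the posterior lies.

We normalize so that $0\in T$. This loses no generality, since rescaling the payoffs in one state and adjusting the prior translates all log-odds without affecting behavior. Each action then expresses a *guess* about which state is more likely. The expected number of wrong guesses is
$$N_n:=\sum_{k=1}^n\mathbf E\min\{p_k,1-p_k\}.$$
The expected loss $\rho(p)$ of an agent with posterior $p$ is concave in $p$, is at most $\min\{p,1-p\}$, and is positive at $\frac12$. Hence
$$2\rho(\tfrac12)\,N_n\le L_n\le N_n. \tag{1}$$

Given a belief $\pi$ with log-odds $r$, let $t_-\le r\le t_+$ be the nearest thresholds on each side, possibly infinite. For $\delta\in\mathbf R$, put
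$$S_\delta(\pi):=D(r-t_-+\delta)+U(t_+-r+\delta),\qquad I_n(\delta):=\int_0^1\min\Big\{n,\frac1{S_\delta(\pi)}\Big\}\,d\pi,$$
with $D(\infty)=U(\infty)=0$. We call $S:=S_0$ the *switching probability*. Within a cell, it adds the probability in state $L$ that the signal moves the action down to the probability in state $H$ that it moves the action up. The parameter $\delta$ widens or narrows the cell.

## 2 Main results

### 2.1 The welfare loss

The lower bound needs any one of three conditions.

**(A1)** The menu is finite.

**(A2)** $U\asymp D$ on $[0,\infty)$.

**(A3)** There is $y_0>0$ such that $U(y+y_0)\le\frac12U(y)$ and $D(y+y_0)\le\frac12D(y)$ for all $y\ge0$.

All symmetric distributions satisfy (A2). Power tails, even with different exponents, satisfy (A3).

**Theorem 1** *Consider the two-state model of Section 1.2, and let $\delta>0$. There is $C$ such that, for every menu, every memory and every $n$,*
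$$N_n\le C\,I_n(\delta).$$
*If one of (A1), (A2), (A3) holds, there is $c>0$ such that, for every memory and every $n$,*
$$N_n\ge c\,I_n(-\delta).$$
*The constants depend only on $\delta$, the prior and the signal distribution, except that $c$ may also depend on the menu when only (A1) is assumed.*

Thus learning is efficient if $I_\infty(\delta)<\infty$ for some $\delta>0$. Under any of the three conditions, it is inefficient if $I_\infty(\delta)=\infty$ for some $\delta<0$. The theorem does not decide the case where the integral turns from finite to infinite exactly at $\delta=0$. In two broad classes of problems, this case does not arise.

**Corollary 2** *In the two-state model, suppose that the menu is finite or that beliefs have power tails. Then, uniformly over $n$ and over memories,*
$$L_n\asymp\int_0^1\min\Big\{n,\frac1{S(\pi)}\Big\}\,d\pi .$$
*In particular, learning is efficient if and only if $\int_0^1d\pi/S(\pi)<\infty$. For a finite menu,*
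$$L_n\asymp\int_0^1\min\Big\{n,\frac1{F(p)}\Big\}dp+\int_0^1\min\Big\{n,\frac1{1-F(p)}\Big\}dp. \tag{2}$$

**Proof.** With power tails, (A3) holds and $S_{-1}\asymp S\asymp S_1$. The claim follows from Theorem 1 and (1).

With a finite menu, fix $\delta\in\mathbf R$. On bounded cells, $S_\delta$ is bounded away from zero. Since $d\pi\asymp e^{-|r|}dr$, a translation of $r$ shows that the top cell contributes to $I_n(\delta)$ an amount of order $\int_0^\infty e^{-y}\min\{n,1/D(y)\}\,dy$. This is of the order of the first integral in (2). The bottom cell gives the second. ∎

So memory does not affect the order of the loss, even when learning is inefficient. Rosenberg and Vieille (2017, Section 3.1) found this for binary choice with uniform beliefs, and left the general comparison of rates open.

### 2.2 The size of the menu

Any discrete closed set $T\ni0$ is the threshold set of some menu. If $q_0=\frac12,q_1,\dots$ are the corresponding beliefs, take the closure of the set of affine pieces of $V(p)=\frac12+\sum_jw_j|p-q_j|$, where the $w_j$ are positive and sum to at most $\frac12$. When all weights but $w_0$ are tiny, this is the binary guess together with a confidence report on which almost nothing is at stake. We ask how many options such a menu needs.

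Fix the prior and either polar memory. Let $N_n^K$ be the infimum of $N_n$ over menus with $0\in T$ and at most $K$ actions. Let $K_n(B)$ be the least number of actions in a menu with $0\in T$ and $N_n\le B$. In both definitions, the menu may depend on $n$. We write $\ln^*n$ for the number of times the logarithm must be applied to bring $n$ to $1$ or below.

**Theorem 3** *In the two-state model, the following hold as $n\to\infty$, for every large enough constant $B$.*

*(i) Suppose both tails are power tails with exponent $\beta>1$, and let $\gamma:=\frac{\beta+1}{\beta-1}$. Then, for each fixed $m\ge1$,*
$$N_n^{2m}\asymp n^{(1-1/\beta)\gamma^{1-m}},\qquad\text{and}\qquad K_n(B)\sim\frac{2\ln\ln n}{\ln\gamma}.$$

*(ii) If both tails are power tails with exponent $1$, then $K_n(B)=2\ln^*n+O(1)$.*

*(iii) If signals are normal with a common variance, and their means are $\sigma$ standard deviations apart, then $K_n(B)\sim\sqrt{2\ln n}/\sigma$.*

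With exponents below one, two actions suffice, by (2). The menus in (i) place thresholds at doubly exponential odds. Grids of this shape also arise in batched bandit problems (Perchet, Rigollet, Chassang and Snowberg, 2016).

### 2.3 Heuristics

Imagine an observer who reads the record and must bet on the state, at stakes that leave her indifferent at log-odds $t$. Let $Q_k(t)$ be her expected loss.

If $t$ is a threshold, the latest action tells her how the latest agent would have bet. So $Q_k(t)$ falls by the full value of each new signal, and never rises. These decreases have a bounded sum, while an agent with log-odds $r$ produces a decrease at the adjacent thresholds at a rate proportional to $S$. This limits the total loss incurred near $r$ to about $e^{-|r|}/S$, and integrating over $r$ gives the upper bound.

If instead $t$ lies deep inside a cell, actions are almost useless to the observer. An agent in that cell helps her only by switching, or through the slight evidence contained in not switching. Both effects are of order $S$. So $Q_k(t)$ keeps its initial order of magnitude for about $1/S$ periods, during which wrong guesses have probability at least of order $e^{-|t|}$. This gives the lower bound. Conditions (A1)–(A3) ensure that beliefs do not simply jump over the slow part of the cell.

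Neither argument follows the path of beliefs, which is why the memory plays no role.

### 2.4 Applications

Suppose both tails are power tails with exponent $\beta$. By (2), every finite menu has a loss of order $1$, $\ln n$ or $n^{1-1/\beta}$, according as $\beta<1$, $\beta=1$ or $\beta>1$. The same computation applies whenever $T$ is bounded. For instance, a forecast under quadratic loss that must lie in $[0.01,0.99]$ is as slow as a binary guess, although it takes a continuum of values.

On the other hand, very sparse countable menus can be efficient.

**Proposition 1** *Suppose both tails are power tails with exponent $\beta\ge1$. Let $T=\{\pm t_j:j\ge0\}$, with $t_0=0$ and gaps $g_j:=t_{j+1}-t_j\ge1$. Under any memory, learning is efficient if and only if*
$$\sum_je^{-t_j+(\beta-1)g_j/2}<\infty\quad(\text{when }\beta>1),\qquad\sum_jg_je^{-t_j}<\infty\quad(\text{when }\beta=1).$$

**Proof.** Consider a cell $(t,t+g)$ with $t\ge0$ and $1\le g\le\infty$. At log-odds $t+y$, we have $S\asymp e^{-\beta\min\{y,g-y\}}$. For $n\ge3$, the cell therefore contributes to $I_n(0)$ an amount of order
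$$e^{-t}\int_0^{g/2}e^{-y}\min\{n,e^{\beta y}\}\,dy\asymp\begin{cases}e^{-t}\min\{n,e^{\beta g/2}\}^{1-1/\beta}&\text{if }\beta>1,\\ e^{-t}\min\{g,\ln n\}&\text{if }\beta=1.\end{cases}\tag{3}$$
Sum over cells, let $n\to\infty$, and apply Corollary 2. ∎

For example, if $\beta>1$ and $t_j=\lambda^j$ for large $j$, learning is efficient exactly when $\lambda<\frac{\beta+1}{\beta-1}$.

## 3 Further results

In this section, $\Theta$ and $A$ are arbitrary finite sets with at least two elements. Signals are unrestricted, and priors need not have full support.

### 3.1 Efficiency at all choice sets

A *choice set* is a nonempty subset of $A$, used as the menu. Call $(\omega,a,b)$ a *comparison* if $u(a,\omega)>u(b,\omega)$. For each comparison, define
$$\Phi_{\omega ab}(x):=\mathbf P_\omega\big(f_\theta(s)\le xf_\omega(s)\ \text{ for all }\theta\text{ with }u(b,\theta)>u(a,\theta)\big),$$
$$J_n(\omega,a,b):=\int_0^1\min\Big\{n,\frac1{\Phi_{\omega ab}(x)}\Big\}\,dx .$$
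Positivity of these functions on $(0,1]$ is the *excludability* condition of Kartik et al. (2024), which characterizes eventual learning at all priors and choice sets. Efficiency requires that their reciprocals be integrable.

**Theorem 4** *Let $\Theta$ and $A$ be finite.*

*(i) For every prior, memory and $n$, we have $L_n\le C\max J_n(\omega,a,b)$. The maximum is over comparisons in which $a$ is best in state $\omega$, and $C$ depends only on $|\Theta|$ and $|A|$.*

*(ii) For each comparison, there are a prior and $c>0$ such that, with choice set $\{a,b\}$ and under either polar memory, $1+L_n\ge c\,J_n(\omega,a,b)$ for all $n$.*

*Consequently, under either polar memory, learning is efficient at all priors and all choice sets if and only if*
$$\int_0^1\frac{dx}{\Phi_{\omega ab}(x)}<\infty\quad\text{for every comparison.}$$

In the usual ordered model, there is no need to vary the choice set.

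**Corollary 5** *Suppose that states and signals are real, with positive densities and monotone likelihood ratios. Suppose that each pair of states satisfies the signal assumption of Section 1.2. Suppose also that, for $a\ne b$, the difference $u(a,\cdot)-u(b,\cdot)$ never vanishes and changes sign at most once. Then, uniformly over $n$ and over memories,*
$$\sup_{\pi_1}L_n\asymp\max_{(\omega,\theta)}\int_0^1\min\Big\{n,\frac1{\mathbf P_\omega(f_\theta\le xf_\omega)}\Big\}\,dx,$$
*where $(\omega,\theta)$ ranges over ordered pairs of states with different best actions.*

### 3.2 A fixed menu

We now drop all order structure, and assume that agents observe the full history. Let $L_n^*:=\sup_{\pi_1}L_n$, and let $\Theta_b$ be the set of states in which $b$ is not best. For a belief $\pi$ and $\delta\in\mathbf R$, let
$$Z_\delta(\pi,b):=\Big\{s:\ \sum_\theta\pi(\theta)f_\theta(s)\big(u(a,\theta)-u(b,\theta)-\delta\big)>0\text{ for some }a\ne b\Big\}.$$
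These are the signals after which some action beats $b$ by more than $\delta$. Put
$$S_\delta(\pi,b):=\max_{\theta:\,\pi(\theta)>0}\mathbf P_\theta\big(Z_\delta(\pi,b)\big),\qquad W_n(\delta):=\sup_{\pi,b}\frac{\pi(\Theta_b)}{S_\delta(\pi,b)+1/n}.$$
Computing $W_n(\delta)$ involves only one agent and one signal. It is nondecreasing in $\delta$ and lies in $[\frac12,n]$.

**Theorem 6** *Let $\Theta$ and $A$ be finite, and let agents observe the full history.*

*(i) If each state has a unique best action, there are $c,C>0$ such that, for all large $n$ and all $\delta\in[1/n,1]$,*
$$c\,\delta\,W_n(-\delta)\le1+L_n^*\le C\,W_n(\delta)\ln n .$$

*(ii) For any signal distributions and Lebesgue-almost every payoff matrix, there are $c,C>0$ such that, for all large $n$,*
$$c\,\frac{W_n(0)}{(\ln n)^3}\le1+L_n^*\le C\,W_n(0)\ln n .$$

The factor $\ln n$ in the upper bound cannot be removed. For the binary guess with uniform beliefs, $W_n(0)$ is bounded, while $L_n\asymp\ln n$. The quantity $W_n$ plays a role similar to that of the information ratio of Russo and Van Roy (2016).

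### 3.3 When memory matters

In Theorem 4, the two polar memories agree because efficiency is required at all priors. At a given prior, they can be as far apart as possible.

**Proposition 2** *There is a problem with three states and two actions in which $L_\infty=7/10$ under the full history, while $L_n\ge3n/40$ for all $n$ under the previous action.*

**Proof.** The states are $1,2,3$, with prior $(0.5,0.2,0.3)$. Action $a$ pays $1$ in state $3$, action $b$ pays $1$ in states $1$ and $2$, and all other payoffs are $0$. A signal rules out one of the two false states, chosen uniformly.

Under the full history, the event that the first $k$ agents choose $b$ has joint probabilities $(0.5,\ 0.2\cdot2^{-k},\ 0.3\cdot2^{-k})$ with the three states. Indeed, at such weights the next agent chooses $a$ exactly when her signal is "not 1". The first $a$ excludes state $1$. Agents then choose $a$ until one of them receives "not 3", and her action reveals state $2$. The expected numbers of mistakes in the three states are $0$, $2$ and $1$, so $L_\infty=0.7$.

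Under the previous action, the first two agents behave in the same way, and the first errs with probability $1/4$. The joint probabilities are $(0.5,0.1,0.075)$ for $\{a_2=b\}$ and $(0,0.1,0.225)$ for $\{a_2=a\}$. By induction, every later agent who sees $b$ copies it, and one who sees $a$ switches only on "not 3". Each agent $k\ge2$ therefore errs with probability at least $0.075$. ∎

The history tells agents *which* state justifies the prevailing action, and the previous action does not. We do not know whether the upper bound of Theorem 6 holds under the previous action.

## A Two states: Proof of Theorem 1

### A.1 Preliminaries

For $t\in\mathbf R$, let
$$\varphi_t(\pi):=\min\{e^{-t}\pi,\,1-\pi\},\qquad Q_k(t):=\mathbf E\,\varphi_t(\pi_k).$$
The function $\varphi_t$ is concave, and is affine on each side of log-odds $t$. It satisfies $\varphi_t\le e^{-t}$, and $\varphi_t\le\varphi_0$ when $t\ge0$.

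Consider an agent with interim belief $\pi$, of log-odds $x$. Let $p$ be her posterior, and let $\hat\pi$ be the update of $\pi$ on her action alone. Define
$$G_t(\pi):=\varphi_t(\pi)-\mathbf E\,\varphi_t(p),\qquad\Gamma_t(\pi):=\varphi_t(\pi)-\mathbf E\,\varphi_t(\hat\pi).$$
By Jensen's inequality, $0\le\Gamma_t\le G_t$. Since $\mathbf E\,\varphi_t(p)=\int\min\{e^{-t}\pi f_H,(1-\pi)f_L\}$,
$$G_t(\pi)=\begin{cases}(1-\pi)\,\bar D(x-t)&\text{if }x\ge t,\\ e^{-t}\pi\,\bar U(t-x)&\text{if }x\le t,\end{cases}\tag{4}$$
where $\bar D(y):=\mathbf E_L(1-e^{y+X})_+$ and $\bar U(y):=\mathbf E_H(1-e^{y-X})_+$. These two functions are nonincreasing. For every $h>0$,
$$(1-e^{-h})\,U(y+h)\le\bar U(y)\le U(y),\tag{5}$$
and the same holds for $D$.

**Lemma 1** *For every $t\in\mathbf R$, $Q_{k+1}(t)\ge Q_k(t)-\mathbf E\,\Gamma_t(\pi_k)$. For $t\in T$,*
$$Q_{k+1}(t)=\mathbf E\,\varphi_t(p_k)=Q_k(t)-\mathbf E\,G_t(\pi_k).$$

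**Proof.** The record $y_{k+1}$ is a garbling of $(y_k,a_k)$, so the first claim is Jensen's inequality. For the second, note that $\pi_{k+1}=\mathbf E[p_k\mid y_{k+1}]$. The record $y_{k+1}$ determines $a_k$, and hence, almost surely, the side of $t$ on which $p_k$ lies. On that side, $\varphi_t$ is affine. ∎

It follows that $Q_k(0)$ is nonincreasing, that $N_n=\sum_{k=1}^nQ_{k+1}(0)$, and that
$$\sum_{k\ge j}\mathbf E\,G_t(\pi_k)\le Q_j(t)\qquad\text{for all }t\in T,\ j\ge1.\tag{6}$$

### A.2 The upper bound

Let $h:=\delta/2$, and partition $\mathbf R$ into the intervals $\Lambda=[ih,(i+1)h)$, $i\in\mathbf Z$. Let $z_\Lambda$ be the distance from $\Lambda$ to $0$, and put
$$\mu_k(\Lambda):=\mathbf E\big[\varphi_0(\pi_k);\,r_k\in\Lambda\big]\le e^{-z_\Lambda}\,\mathbf P(r_k\in\Lambda).$$
Say that date $k$ is *late* for $\Lambda$ if $Q_k(0)\le2e^{-z_\Lambda}$. The intervals for which $k$ is not late contribute at most $Q_k(0)/2$ to the sum $Q_k(0)=\sum_\Lambda\mu_k(\Lambda)$. Therefore
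$$N_n\le\sum_{k=1}^nQ_k(0)\le2\sum_\Lambda M(\Lambda),\qquad M(\Lambda):=\sum_{k\le n,\ k\text{ late for }\Lambda}\mu_k(\Lambda).\tag{7}$$

**Lemma 2** *For every belief $\pi$ with log-odds $r\in\Lambda$,*
$$M(\Lambda)\le Ce^{-z_\Lambda}\min\{n,1/S_\delta(\pi)\}.$$

**Proof.** Write $z=z_\Lambda$. The bound $M(\Lambda)\le ne^{-z}$ is immediate. Exchanging the states if needed, assume that the closure of $\Lambda$ is $[z,z+h]$, so that $\varphi_0(\pi_k)=1-\pi_k$ when $r_k\in\Lambda$. Applying (6) at the first late date gives, for every threshold $t\ge0$,
$$\sum_{k\text{ late}}\mathbf E\,G_t(\pi_k)\le\min\{e^{-t},2e^{-z}\}.\tag{8}$$

Suppose first that $[z,z+h]$ contains a threshold $t$. By (4) and (5), $G_t(\pi_k)\ge c(1-\pi_k)$ whenever $r_k\in\Lambda$. Hence $M(\Lambda)\le Ce^{-z}$ by (8). This suffices, because $S_\delta\le2$.

Otherwise $\Lambda$ lies in a cell $(t_-,t_+)$, and $t_-\ge0$ because $0\in T$. When $r_k\in\Lambda$, we have $|r_k-r|\le h$, so (4) and (5) give
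$$G_{t_-}(\pi_k)\ge c\,(1-\pi_k)\,D(r-t_-+\delta),$$
$$G_{t_+}(\pi_k)\ge c\,e^{z-t_+}(1-\pi_k)\,U(t_+-r+\delta)\qquad\text{if }t_+<\infty .$$
By (8), both $M(\Lambda)D(r-t_-+\delta)$ and $M(\Lambda)U(t_+-r+\delta)$ are at most $Ce^{-z}$. Adding the two bounds proves the lemma. ∎

The beliefs with log-odds in $\Lambda$ form an interval of length at least $ce^{-z_\Lambda}$. Integrating Lemma 2 over this interval, and summing over $\Lambda$ in (7), yields $N_n\le CI_n(\delta)$. No constant depended on the menu or the memory.

### A.3 The lower bound

Let $d(\pi)$ be the distance from the log-odds of $\pi$ to $T$.

**Lemma 3** *Assume (A1), (A2) or (A3). There are $d_0>0$ and $\kappa,c_0\in(0,1)$, with the dependence stated in Theorem 1, for which the following holds. If a belief $\pi^*$ with log-odds $r$ satisfies $d(\pi^*)\ge d_0$ and $kS_{-\delta}(\pi^*)\le c_0$, then $Q_{k+1}(0)\ge\kappa e^{-|r|}$.*

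**Proof.** Exchanging the states if needed, assume $r>0$. Let $(t_-,t_+)$ be the cell of $r$, and write $d=d(\pi^*)$ and $S^*=S_{-\delta}(\pi^*)$. Since $r\ge d$, we have $Q_1(r)=e^{-r}\pi_1$ for large $d$. We bound $\Gamma_r(\pi)$ according to the position of the log-odds $x$ of $\pi$.

*Step 1: beliefs inside the cell.* We claim that, for large $d$,
$$\Gamma_r(\pi)\le2e^{-r}S^*\qquad\text{whenever }t_-<x<t_+ .\tag{9}$$
Suppose $x\le r$, and put $y:=r-x$. Since $\mathbf E\hat\pi=\pi$,
$$\Gamma_r(\pi)=\mathbf E\big(e^{-r}\hat\pi-(1-\hat\pi)\big)_+ .$$
Actions taken below $t_-$ contribute nothing to this expectation. Those taken above $t_+$ contribute at most $e^{-r}\pi U(t_+-x)\le e^{-r}S^*$. On the event $E:=\{t_-<x+X<t_+\}$, a single action is taken, and it contributes
$$\big(e^{-r}\pi\,\mathbf P_H(E)-(1-\pi)\mathbf P_L(E)\big)_+\le e^{-r}\big(1-e^y\,\mathbf P_L(E)\big)_+ .\tag{10}$$
Because $\mathbf P_L(X\ge v)\le U(v)$ for $v\ge0$, we have
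$$1-\mathbf P_L(E)\le D(r-t_--y)+U(t_+-r).$$
There are three cases.

- If $y\le\delta$, then $1-\mathbf P_L(E)\le S^*$, so (10) is at most $e^{-r}S^*$.
- If $\delta<y\le d/2$, then $\mathbf P_L(E)\ge1-D(d/2)-U(d)\ge e^{-\delta}$ for large $d$, so (10) vanishes.
- If $y>d/2$, then $\mathbf P_L(E)\ge\mathbf P_L(0<X<d)\ge e^{-d/2}$ for large $d$, so (10) vanishes.

If $x>r$, then $\Gamma_r(\pi)=\mathbf E(1-\hat\pi-e^{-r}\hat\pi)_+$ and $1-\pi\le e^{-r}$. Actions above $t_+$ contribute nothing, and those below $t_-$ contribute at most $e^{-r}D(r-t_-)$. The action of the cell contributes at most $e^{-r}(1-e^{x-r}\mathbf P_H(E))_+$. The same three cases, with the states exchanged, complete the proof of (9).

*Step 2: beliefs above the cell.* If $x\ge t_+$, then $\Gamma_r(\pi)\le G_r(\pi)\le G_{t_+}(\pi)$ by (4). By (6),
$$\sum_{j\ge1}\mathbf E\big[\Gamma_r(\pi_j);\,r_j\ge t_+\big]\le e^{-t_+}\le e^{-r-d}.$$

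*Step 3: beliefs below the cell.* By (4),
$$e^r\sum_{j\le k}\mathbf E\big[\Gamma_r(\pi_j);\,r_j\le t_-\big]\le R_k:=\sum_{j\le k}\mathbf E\big[\pi_j\bar U(r-r_j);\,r_j\le t_-\big].$$
Applying (6) at $t_-$ gives
$$\sum_{j\ge1}\mathbf E\big[\pi_j\bar U(t_--r_j);\,r_j\le t_-\big]\le\min\{\pi_1,\,e^{t_-}(1-\pi_1)\}.\tag{11}$$
Each term of $R_k$ is at most the corresponding term of (11). We claim that, for some $\kappa>0$ and all large $d$,
$$R_k\le\pi_1-2\kappa+CkS^*.\tag{12}$$

Under (A2), each term of $R_k$ is at most $U(r-t_-)\le CD(r-t_-)\le CS^*$.

Under (A3), inequality (5) with $h=1$ shows that $\bar U(v+d)\le U(v+d)\le\frac12\bar U(v)$ for all $v\ge0$, once $d$ is large. Then $R_k\le\pi_1/2$ by (11).

Under (A1), for large $d$ the cell is the top one, so $t_-=\max T$ is fixed. If $r_1>t_-$, the right side of (11) is a constant smaller than $\pi_1$. If $r_1\le t_-$, the first term of $R_k$ is at most half the first term of (11) for large $d$. Hence $R_k\le\pi_1-\frac12\pi_1\bar U(t_--r_1)$. This proves (12) in all cases.

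*Step 4: conclusion.* Lemma 1 and Steps 1–3 give
$$e^rQ_{k+1}(r)\ge2\kappa-e^{-d}-CkS^*.$$
The right side is at least $\kappa$ when $d$ is large and $kS^*$ is small. Finally, $Q_{k+1}(0)\ge Q_{k+1}(r)$. ∎

Let $\mathcal B_k$ be the set of beliefs with $d(\pi)\ge d_0$ and $kS_{-\delta}(\pi)\le c_0$. By Lemma 3, each of them satisfies $\min\{\pi,1-\pi\}\le Q_{k+1}(0)/\kappa$. So $\mathcal B_k$ has Lebesgue measure at most $2Q_{k+1}(0)/\kappa$. Summing over $k\le n$,
$$\int_{\{d(\pi)\ge d_0\}}\min\Big\{n,\Big\lfloor\frac{c_0}{S_{-\delta}(\pi)}\Big\rfloor\Big\}\,d\pi\le\frac2\kappa N_n .$$
The integrand is at least $c_0\min\{n,1/S_{-\delta}(\pi)\}-1$. Where $d(\pi)<d_0$, we have $S_{-\delta}(\pi)\ge\min\{U(d_0),D(d_0)\}>0$. Hence $I_n(-\delta)\le C(1+N_n)$. Since $N_n\ge N_1>0$, and $N_1$ depends only on the prior and the signals, the proof of Theorem 1 is complete.

## B Menus: Proof of Theorem 3

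In all three cases (A2) holds, so the constants of Theorem 1, applied with $\delta=1$, are uniform over menus. In cases (i) and (ii), $I_n(\pm1)\asymp I_n(0)$ uniformly as well.

A menu with at most $K$ actions has at most $K-1$ thresholds. One closed half-line, say $[0,\infty)$, therefore contains $m\le K/2$ of them. For the lower bounds, denote them by $0=t_0<\dots<t_{m-1}$, and let $t_m=\infty$ and $g_j=t_{j+1}-t_j$.

For the upper bounds we use symmetric threshold sets. Cells of length less than $1$ contribute $O(1)$ in total to $I_n(1)$, and so do the beliefs with $|r|\ge\ln n$. To bound $K_n(B)$, it is thus enough to find an infinite sequence of thresholds with $I_\infty(1)<\infty$, and to stop it at its first term above $\ln n$.

*Proof of (i).* Put $z:=(1-1/\beta)\ln n$ and $\ell:=\ln N_n+C$, with $C$ large. By (3), every $j<m$ satisfies
$$\min\{z,(\beta-1)g_j/2\}\le t_j+\ell .$$
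For $g_j<1$, this holds because $C$ is large. So either $z\le t_j+\ell$, or $t_{j+1}+\ell\le\gamma(t_j+\ell)$. The first alternative must hold for $j=m-1$. Considering the first $j$ for which it holds gives $z\le\gamma^{m-1}\ell$. This implies both lower bounds.

Conversely, for fixed $m$, take $\ell:=z\gamma^{1-m}$ and $t_j:=(\gamma^j-1)\ell$ for $j<m$. By (3), each of the $2m$ cells contributes $O(e^\ell)$. For $K_n(B)$, take $t_j:=\gamma^j+j$ for $j\ge1$. Then
$$-t_j+\tfrac{\beta-1}2g_j=\tfrac{\beta-1}2(t_{j+1}-\gamma t_j)=\tfrac{\beta-1}2-j,$$
so the contributions (3) are summable. The sequence passes $\ln n$ after $\ln\ln n/\ln\gamma+O(1)$ steps.

*Proof of (ii).* If $N_n\le B$, then (3) forces $g_j\le Ce^{t_j}$ whenever $t_j\le\ln\ln n-C$. For a large constant $C'$, this gives $t_{j+1}+C'\le e^{t_j+C'}$. Hence $m\ge\ln^*n-O(1)$.

Conversely, take $t_{j+1}:=t_j+e^{t_j/2}$. The contributions are $O(e^{-t_j/2})$, and are summable. Since $t_{j+1}/4\ge e^{t_j/4}$ for large $j$, the sequence passes $\ln n$ within $\ln^*n+O(1)$ steps.

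*Proof of (iii).* Here $X$ is normal with mean $\pm\sigma^2/2$ and variance $\sigma^2$. So $U=D$, and $\ln(1/D(y))=y^2/(2\sigma^2)+O(1+y)$ for $y\ge0$. A bounded shift of $y$ does not affect this estimate.

Suppose $N_n\le B$. For $1\le y\le g_j/2$, the contribution of $[t_j+y-1,t_j+y]$ to $I_n(-1)$ shows that
$$e^{-t_j-y}\min\big\{n,\ e^{y^2/(2\sigma^2)-Cy}\big\}\le C .$$
Fix $\varepsilon\in(0,1)$, and consider $j$ with $t_j\le(1-\varepsilon)\ln n$ and $g_j\ge2$. Take $y:=\frac12\min\{g_j,\varepsilon\ln n\}$. Then $ne^{-t_j-y}\ge n^{\varepsilon/2}$, so for large $n$ the minimum is the second term. This gives $y\le\sigma\sqrt{2t_j}+C$, which for large $n$ forces $y=g_j/2$.

Thus $g_j\le2\sigma\sqrt{2t_j}+C$ whenever $t_j\le(1-\varepsilon)\ln n$. In this range, $\sqrt{t_{j+1}}-\sqrt{t_j}$ is bounded, and is at most $\sqrt2\,\sigma+\varepsilon$ once $t_j$ exceeds a constant. As $\varepsilon$ is arbitrary, $m\ge(1-o(1))\sqrt{\ln n}/(\sqrt2\,\sigma)$.

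Conversely, take the thresholds $\tau_j:=2\sigma^2(j^2-j^{3/2})$, $j\ge1$. The logarithm of the contribution of $(\tau_j,\tau_{j+1})$ to $I_\infty(1)$ is at most
$$-\tau_j+\frac{(\tau_{j+1}-\tau_j)^2}{8\sigma^2}+O(j)=-\sigma^2j^{3/2}+O(j).$$
The contributions are summable, and the sequence passes $\ln n$ after $(1+o(1))\sqrt{\ln n}/(\sqrt2\,\sigma)$ steps. ∎

## C Choice sets: Proofs of Theorem 4 and Corollary 5

In this appendix and the next, $M:=|\Theta|$, and $\rho(\pi)$ is the least expected loss at belief $\pi$. If $b$ is optimal at $\pi$, one signal reduces the expected loss by
$$v(\pi):=\int\max_a\sum_\theta\pi(\theta)f_\theta\,\big(u(a,\theta)-u(b,\theta)\big).$$
Both $\rho$ and $v$ are continuous. The expected loss of agent $k$ is $e_k:=\mathbf E[\rho(\pi_k)-v(\pi_k)]$.

*Proof of Theorem 4(i).* Let $\Phi$ be the minimum of the functions $\Phi_{\omega ab}$ in the statement. Take $\pi$ with $\rho(\pi)>0$, let $b$ be optimal at $\pi$, and put $x:=\rho(\pi)/(2M)$. Some state $\omega$, with a best action $a$, satisfies $\pi(\omega)(u(a,\omega)-u(b,\omega))\ge2x$. On the event that defines $\Phi_{\omega ab}(x)$,
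$$\sum_\theta\pi(\theta)f_\theta\,\big(u(a,\theta)-u(b,\theta)\big)\ge2xf_\omega-xf_\omega .$$
Hence $v(\pi)\ge x\Phi(x)\ge\psi(\rho(\pi))$, where $\psi(z):=\int_0^{z/(2M)}\Phi$.

The map $z\mapsto z-\psi(z)$ is concave and nondecreasing. Also $\mathbf E\rho(\pi_{k+1})\le e_k$, since agent $k+1$ can copy $a_k$. Therefore $e_{k+1}\le e_k-\psi(e_k)$. For $z=2^{-i}$, $i\ge1$, the number of agents with $e_k\in(z,2z]$ is thus at most
$$1+\frac z{\psi(z)}\le\frac{4M+1}{\Phi(z/(4M))}.$$
Summing over $i$, and using that $\Phi$ is nondecreasing, gives $L_n\le C\int_0^1\min\{n,1/\Phi\}$. This integral is at most the sum of the relevant $J_n(\omega,a,b)$. ∎

*Proof of Theorem 4(ii).* As Rosenberg and Vieille do for two states, we follow the probability of a wrong herd. Write $\Phi=\Phi_{\omega ab}$, and let $\Omega$ be the set of states where $b$ is strictly better than $a$. If $\Phi(0+)\ge\frac12$, then $J_n\le2$ and there is nothing to prove. Otherwise $\Omega$ is nonempty, and we pick $\varepsilon\in(0,\frac12]$ with $\Phi(2\varepsilon)\le\frac12$.

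Choose the prior on $\Omega\cup\{\omega\}$ so that $\pi_1(\theta)|u(a,\theta)-u(b,\theta)|$ equals some $\lambda$ on $\Omega$, and equals $\lambda\varepsilon$ at $\omega$. Let $E_k$ be $\{a_1=\dots=a_k=b\}$ under the full history, and $\{a_k=b\}$ under the previous action. Let $E_0$ be the sure event, and put $z_k:=\varepsilon\mathbf P_\omega(E_k)\le\varepsilon$. Then $e_k\ge\lambda z_k$. On $E_k$, agent $k+1$ chooses $a$ only if
$$z_kf_\omega\ge\sum_{\theta\in\Omega}\mathbf P_\theta(E_k)f_\theta .\tag{13}$$

We claim that $\mathbf P_\theta(E_k)\ge1-\varepsilon$ for $\theta\in\Omega$. Under the full history, integrating (13) against the probability of choosing $a$ gives $\mathbf P_\theta(E_k)-\mathbf P_\theta(E_{k+1})\le z_k-z_{k+1}$, and the claim follows by summation. Under the previous action, $\lambda\mathbf P_\theta(a_k=a)\le e_k\le\lambda\varepsilon$, because always choosing $b$ loses $\lambda\varepsilon$.

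So (13) implies $f_\theta\le2z_kf_\omega$ for all $\theta\in\Omega$. Hence
$$z_{k+1}\ge z_k\big(1-\Phi(2z_k)\big)\ge z_k/2 .$$
Take $x\in(0,\varepsilon)$. Considering the last date $j\le k$ with $z_j>x$, we obtain $z_k\ge\frac x2(1-k\Phi(2x))$. Thus $4z_k\ge x$ whenever $k\Phi(2x)\le\frac12$, and $4z_k$ is at least the measure of the set of such $x$. Summing over $k$,
$$4\sum_{k=1}^nz_k\ge\int_0^\varepsilon\min\Big\{n,\Big\lfloor\frac1{2\Phi(2x)}\Big\rfloor\Big\}dx\ge\frac18\int_0^{2\varepsilon}\min\Big\{n,\frac1{\Phi(x)}\Big\}dx\ge\frac\varepsilon4J_n .$$
This proves (ii). The final statement of the theorem follows from (ii), and from (i) applied to each choice set. ∎

*Proof of Corollary 5.* The lower bound is (2), applied to a prior supported on $\{\omega,\theta\}$.

For the upper bound, take a comparison with $a$ best in $\omega$, and define $\Omega$ as above. If $\Omega$ is empty, $J_n=1$. Otherwise $\Omega$ lies on one side of $\omega$, say below. Let $\theta:=\max\Omega$, whose best action differs from $a$.

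Fix a signal $s_0$, and let $x<f_\theta(s_0)/f_\omega(s_0)$. By monotonicity of likelihood ratios, $f_\theta(s)\le xf_\omega(s)$ implies $s>s_0$. It then also implies $f_{\theta'}(s)\le Cf_\theta(s)$ for all $\theta'\in\Omega$. Hence $\Phi_{\omega ab}(Cx)\ge\mathbf P_\omega(f_\theta\le xf_\omega)$ for small $x$. A change of variable and Theorem 4(i) conclude the proof. ∎

## D A fixed menu: Proof of Theorem 6

Let $\eta>0$ be the smallest payoff gap, over all states, between the best action and another one.

### D.1 The lower bound

Fix $(\pi,b)$, take $\pi$ as the prior, and write $S=S_{-\delta}(\pi,b)$. Let $w_k(\theta):=\mathbf P_\theta(a_1=\dots=a_k=b)$, with $w_0=1$. Suppose $w_k\ge1-\delta/2$ on the support of $\pi$. After $k$ choices of $b$, the next agent chooses $a\ne b$ only if
$$\sum_\theta\pi(\theta)w_k(\theta)f_\theta\,\big(u(a,\theta)-u(b,\theta)\big)\ge0 .$$
Replacing $w_k$ by $1$ changes the left side by at most $\frac\delta2\sum_\theta\pi(\theta)f_\theta$. So her signal then lies, almost surely, in $Z_{-\delta}(\pi,b)$.

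By induction, $w_k\ge1-kS\ge\frac12$ as long as $kS\le\delta/2$. Therefore
$$L_n\ge\frac\eta2\,\pi(\Theta_b)\min\Big\{n,\Big\lfloor\frac\delta{2S}\Big\rfloor\Big\}\ge\frac{\eta\delta}4\cdot\frac{\pi(\Theta_b)}{S+1/n}-1 .$$
Taking the supremum over $(\pi,b)$ gives the lower bound in (i).

### D.2 The upper bound

Suppose some belief $\pi$ has $\rho(\pi)>0$ and $v(\pi)=0$. An action $b$ optimal at $\pi$ then has $S_0(\pi,b)=0$ and $\pi(\Theta_b)>0$. So $W_n(\delta)\ge cn$, and the bound is trivial. We may therefore assume, by compactness, that $v\ge c$ on $\{\rho\ge\eta^2/4\}$.

Fix any prior. Under the full history, $(\pi_k)$ is a martingale, and $b_k:=a_{k-1}$ is optimal at $\pi_k$. Let $b_1$ be optimal at $\pi_1$. We have $e_k=\mathbf E\rho(\pi_{k+1})=\mathbf E[\rho(\pi_k)-v(\pi_k)]$. No constant below depends on the prior.

**Lemma 4** $\sum_k\mathbf P(a_k\ne b_k)\le C$.

**Proof.** Since $\sum_k\mathbf Ev(\pi_k)\le1$, we have $\sum_k\mathbf P(\rho(\pi_{k+1})\ge\eta^2/4)\le C$.

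Let $\Delta_k\ge0$ be the expected payoff advantage of $a_k$ over $b_k$ at belief $\pi_{k+1}$. By the martingale property, $\mathbf E\Delta_k=\mathbf E\rho(\pi_k)-\mathbf E\rho(\pi_{k+1})$, so $\sum_k\mathbf E\Delta_k\le1$.

If $\rho(\pi_{k+1})<\eta^2/4$, then $a_k$ is best with probability at least $3/4$ under $\pi_{k+1}$. If moreover $a_k\ne b_k$, then $\Delta_k\ge3\eta/4-\eta^2/4\ge\eta/2$. The expected number of such dates is thus at most $2/\eta$. ∎

Let $\alpha_k(\theta)$ be the probability that $a_k\ne b_k$, given the history and the state $\theta$. Let $\bar\alpha_k$ be the same probability given the history alone. The next lemma controls $\alpha_k(\theta)$ even for states that have become very unlikely.

**Lemma 5** *For $n\ge8$ and every $\theta$,*
$$\sum_k\mathbf E\big[\alpha_k(\theta);\ \pi_k(\theta)\ge n^{-2M-2}\big]\le C\ln n .$$

**Proof.** Let $\lambda:=1/\ln n\le\frac12$. For $x,y\ge0$, the weighted arithmetic-geometric mean inequality gives
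$$x^\lambda y^{1-\lambda}=(\sqrt{xy})^{2\lambda}y^{1-2\lambda}\le\lambda x+(1-\lambda)y-\lambda(\sqrt x-\sqrt y)^2 .$$
This refinement of Young's inequality is due to Kittaneh and Manasrah (2010).

Condition on the history before date $k$, and suppose $\pi_k(\theta)>0$. Let $x_a$ be the probability of action $a$ in state $\theta$, and $y_a$ its overall probability. By Bayes' rule,
$$\mathbf E\big[\pi_{k+1}(\theta)^\lambda\mid\text{history}\big]=\pi_k(\theta)^\lambda\sum_ax_a^\lambda y_a^{1-\lambda}\le\pi_k(\theta)^\lambda\Big(1-\lambda\big(\sqrt{\alpha_k(\theta)}-\sqrt{\bar\alpha_k}\big)^2\Big).$$
The last step also uses the reverse triangle inequality for the vectors $(\sqrt{x_a})_{a\ne b_k}$ and $(\sqrt{y_a})_{a\ne b_k}$. Summing over $k$,
$$\sum_k\mathbf E\Big[\pi_k(\theta)^\lambda\big(\sqrt{\alpha_k(\theta)}-\sqrt{\bar\alpha_k}\big)^2\Big]\le\ln n .$$
On the event in the statement, $\pi_k(\theta)^\lambda\ge e^{-2M-2}$. The result follows from $\alpha\le2\bar\alpha+2(\sqrt\alpha-\sqrt{\bar\alpha})^2$ and Lemma 4. ∎

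Let $n\ge\max\{8,M\}$, and fix a history before date $k$. For some $j\in\{1,\dots,M+1\}$, no coordinate of $\pi_k$ lies in $[n^{-2j-2},n^{-2j})$. Call a state *large* if $\pi_k(\theta)\ge n^{-2j}$, and *small* otherwise. Let $\pi'$ be $\pi_k$ conditioned on the large states.

Suppose that $s_k\in Z_\delta(\pi',b_k)$, and that agent $k$ nevertheless chooses $b_k$. The small states must then offset the advantage of the alternative action. So, for each large $\theta$,
$$\sum_{\theta'\text{ small}}\pi_k(\theta')f_{\theta'}(s_k)\ge\delta\,\pi_k(\theta)f_\theta(s_k).$$
Integrating this inequality shows that it holds with $\mathbf P_\theta$-probability at most $M/(\delta n^2)\le M/n$. Hence
$$S_\delta(\pi',b_k)\le\sum_{\theta\text{ large}}\alpha_k(\theta)+\frac Mn .$$
By the definition of $W_n(\delta)$,
$$\rho(\pi_k)\le\pi'(\Theta_{b_k})+\frac Mn\le W_n(\delta)\Big(\sum_{\theta\text{ large}}\alpha_k(\theta)+\frac{M+1}n\Big)+\frac Mn .$$
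Take expectations and sum over $k\le n$. Since $e_k\le\mathbf E\rho(\pi_k)$ and $W_n(\delta)\ge\frac12$, Lemma 5 gives $1+L_n\le CW_n(\delta)\ln n$. This proves (i).

### D.3 Generic payoffs

Fix an action $b$ and a nonempty set $\Omega\subset\Theta$. For any real payoff matrix $u$, let
$$\chi_j(u):=\ln\sup_\pi\frac{\pi(\Omega)}{S_0(\pi,b)+2^{-j}}\in[-\ln2,\ j\ln2].$$
This function is nondecreasing in the payoffs of $b$ and nonincreasing in all other entries, and is therefore Lebesgue measurable.

Let $u^t$ be obtained by adding $t$ to the payoffs of $b$. This operation turns $S_0(\pi,b)$ into $S_t(\pi,b)$. Since $t\mapsto\chi_j(u^t)$ is nondecreasing,
$$\int_{\mathbf R}\big(\chi_j(u^{t+j^{-3}})-\chi_j(u^{t-j^{-3}})\big)\,dt\le2j^{-3}(j+1)\ln2 .$$
The right side is summable in $j$. So for almost every $t$, the integrand is at most $1$ for all large $j$.

Apply Fubini's theorem, and take the union of the exceptional sets over the finitely many pairs $(b,\Omega)$. For almost every $u$, each state has a unique best action, and
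$$W_{2^j}(j^{-3})\le e\,W_{2^j}(-j^{-3})\qquad\text{for all large }j .$$
For $2^j\le n<2^{j+1}$, $W_n$ is within a factor $2$ of $W_{2^j}$. Hence $W_n(\pm j^{-3})\asymp W_n(0)$, and (ii) follows from (i) with $\delta=j^{-3}$. ∎
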